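# Resolution limits of plug-in bandwidth matrix selectors with scalar and unconstrained pilots

Claude

*Autonomous unpublished manuscript*

**Abstract** For a fixed density, the plug-in selector with unconstrained pilot matrices has the same known convergence rate as the selector with a scalar pilot on sphered data. Yet simulations favour it clearly when the modes are far apart. We account for this difference by letting the modes drift apart with the sample size. We use Gaussian kernels and $d$-variate mixtures, $d\ge2$, of fixed Schwartz densities whose centres are dilated by a factor $\Delta\to\infty$. For collinear centres and sphered data, the two-stage unconstrained selector asymptotically minimizes the mean integrated squared error if and only if $\Delta=o(n^{1/(d+6)+1/(d+8)})$. The corresponding limit is $n^{1/(d+3)}$ for the best single scalar pilot, even one chosen by an oracle, and $n^{1/(3d+11)}$ for the usual scalar selector with two or more stages. The unconstrained pilot is stable under all linear changes of coordinates when $d=2$. For every $d\ge3$ it is not, and there are mixtures for which omitting the sphering lowers the limit. Finally, we give an affine equivariant selector which, for any configuration of centres, can be tuned to handle any prescribed polynomial separation.

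**Keywords** Affine equivariance · Multivariate kernel density estimation · Pilot bandwidth matrix · Pre-sphering · Separated mixtures

**Mathematics Subject Classification** 62G07 · 62G20

## 1 Introduction

Kernel density estimates are often computed in order to find clusters, so a bandwidth selector should work well when clusters are present. Given a sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, $d\ge2$, the Gaussian kernel estimator is

$$\hat f_{nH}(x)=n^{-1}\sum_{i=1}^n\phi_H(x-X_i).$$

Here $\phi_H$ is the $N(0,H)$ density and $H$ lies in the set $\mathcal F$ of symmetric positive definite matrices. We measure performance by $\mathrm{MISE}(H)=\mathbb E\int(\hat f_{nH}-f)^2$.

Plug-in selectors minimize an estimate of the asymptotic MISE, which requires pilot bandwidths (Sheather and Jones 1991; Wand and Jones 1994). Duong and Hazelton (2003) sphere the data and use one scalar pilot at each stage. Chacón and Duong (2010) use unconstrained pilot matrices and no preliminary transformation. Their simulations show large gains for a separated bimodal density. The available theory does not predict these gains: for a fixed density both selectors have relative rate $n^{-2/(d+6)}$ (Duong and Hazelton 2005; Chacón and Duong 2010, 2013).

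Parts of the difficulty are well known. Wand and Jones (1993) showed that tying the shape of the *final* bandwidth to the covariance matrix can be very inefficient. The harm done by a normal reference is discussed by Loader (1999), and remedies have been proposed by Janssen et al. (1995), Botev et al. (2010) and Einbeck and Taylor (2013). We know of no result that separates scalar from unconstrained pilots in terms of the densities that they can handle.

We ask how far apart the clusters may be, as a function of $n$, before a selector ceases to be asymptotically optimal. The answer is a sharp threshold $n^\kappa$, which we call the resolution limit. Table 1 gives $\kappa$ for mixtures of fixed Schwartz densities with collinear centres, which includes every mixture of two such clusters.

**Table 1** Exponents of the resolution limits for collinear centres and sphered data

| Pilot | General $d$ | $d=2$ | $d=3$ |
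|---|---|---|---|
| Scalar, two or more stages | $1/(3d+11)$ | $1/17$ | $1/20$ |
| Normal reference (one stage) | $1/(d+6)$ | $1/8$ | $1/9$ |
| Scalar, chosen by an oracle | $1/(d+3)$ | $1/5$ | $1/6$ |
| Unconstrained, two stages | $1/(d+6)+1/(d+8)$ | $9/40$ | $20/99$ |

Thus a second stage raises the limit if the pilot is unconstrained and lowers it if the pilot is scalar. Moreover, in every dimension the data-based unconstrained selector handles separations at which every scalar pilot has unbounded relative risk.

The main obstacle in the proofs is that the unconstrained pilot minimizes the Euclidean norm of a bias vector, and so depends on the coordinates. Separated clusters force us to study this criterion under arbitrarily ill-conditioned transformations. It turns out to be uniformly stable in dimension two and in no higher dimension.

Section 2 introduces the model. Section 3 describes the existing selectors and states the stability theorem. Section 4 proposes an equivariant selector and gives the resolution limits. Concluding remarks follow in Sect. 5, and all proofs are in the Appendix.

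## 2 Plug-in selectors for separated mixtures

### 2.1 Density functionals in the frequency domain

We write $\preceq$ for the Loewner order. For matrices, $A\asymp B$ means $C^{-1}B\preceq A\preceq CB$. For random sequences, the constants implicit in $\asymp$ and $\lesssim$ are bounded in probability. A *form* is a real homogeneous polynomial $p$ on $\mathbb R^d$, with norm $\|p\|=\max_{|\omega|=1}|p(\omega)|$. We put $q_G(\omega)=\omega^TG\omega$ and $\varepsilon_r=n^{-1/(d+r+2)}$.

Let $\varphi$ and $\hat\varphi$ be the true and empirical characteristic functions, and define

$$\gamma_G(p)=\int p\,e^{-q_G/2}d\omega,\qquad \mu_G(p)=\int p\,e^{-q_G/2}|\varphi|^2d\omega,\qquad \hat\mu_G(p)=\int p\,e^{-q_G/2}|\hat\varphi|^2d\omega .$$

These functionals act entrywise on vectors and matrices. For even $r$, the estimator of Chacón and Duong (2010) is

$$\hat\psi_r(G)=n^{-2}\sum_{i,j}\mathsf D^{\otimes r}\phi_G(X_i-X_j)=(-1)^{r/2}(2\pi)^{-d}\hat\mu_G(\omega^{\otimes r}).$$

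This representation shows at once that

$$p\ge0\ \text{ and }\ G_1\preceq G_2\quad\Longrightarrow\quad\hat\mu_{G_1}(p)\ge\hat\mu_{G_2}(p).\tag{1}$$

Given a pilot $\hat G_4$, the plug-in selector is $\hat H=n^{-2/(d+4)}\hat K$, where

$$\hat K=\operatorname*{argmin}_{K\in\mathcal F}\Big\{\pi^{d/2}|K|^{-1/2}+\tfrac14\hat\mu_{\hat G_4}(q_K^2)\Big\}.\tag{2}$$

This criterion is strictly convex and tends to infinity as $K$ leaves the compact subsets of $\mathcal F$, so $\hat K$ is well defined.

### 2.2 Separated mixtures and resolution limits

Throughout, the sample comes from

$$f(x)=\sum_{j=1}^Jw_jf_j(x-\Delta z_j),\qquad \Delta=\Delta_n\to\infty.\tag{3}$$

The weights $w_j>0$, the distinct points $z_j$ and the densities $f_j$ are fixed, and $J\ge2$. Each $f_j$ is a Schwartz function, for instance a finite normal mixture.

Let $m$ be the dimension of the affine hull of the $z_j$. After a rigid motion this hull is $\mathbb R^m\times\{0\}$. We write $\omega=(\omega',\omega'')\in\mathbb R^m\times\mathbb R^{d-m}$ and

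$$D(u,v)=\operatorname{diag}(u^2I_m,\,v^2I_{d-m}).$$

The vector $D(\Delta,1)^{-1/2}X_1$ has bounded fourth moments, and its covariance matrix has a positive definite limit. Hence the sample covariance matrix $S$ satisfies $S\asymp D(\Delta,1)$, with a fixed constant and with probability tending to one.

The relative risk of a selector is

$$\Lambda_n=\mathrm{MISE}(\hat H)\big/\inf_{H\in\mathcal F}\mathrm{MISE}(H).$$

We call the selector *optimal* if $\Lambda_n\to1$ in probability. It has *resolution limit* $n^\kappa$ if, among sequences $\Delta\to\infty$, it is optimal exactly when $\Delta=o(n^\kappa)$.

## 3 Pilot bandwidth matrices and changes of scale

### 3.1 The existing proposals

#### 3.1.1 The method of Chacón and Duong (2010)

The $\ell$-stage selector starts from the normal reference pilot

$$\hat G_r=2\{2/(r+d)\}^{2/(r+d+2)}\varepsilon_r^2\,S,\qquad r=2\ell+2.\tag{4}$$

For $r=2\ell,\dots,4$, it then takes $\hat G_r$ to be a minimizer over $G\in\mathcal F$ of the estimated asymptotic bias

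$$\big\|n^{-1}\gamma_G(\omega^{\otimes r})-\tfrac12\hat\mu_{\hat G_{r+2}}(q_G\,\omega^{\otimes r})\big\|_W,\qquad \|b\|_W^2=b^TW^{\otimes r}b.\tag{5}$$

Our results hold for any measurable choice of minimizer.

The original method has $W=I_d$, and we call it the *raw* selector. Applying it to $AX_1,\dots,AX_n$ and transforming back amounts to taking $W=(A^TA)^{-1}$. In particular, $W=S$ gives the *sphered* selector.

#### 3.1.2 The method of Duong and Hazelton (2003)

Here the data are sphered and the pilots are restricted to the form $g_r^2I_d$. The first scalar $\hat g_{2\ell+2}$ is a constant multiple of $\varepsilon_{2\ell+2}$. Each later one minimizes a norm of the bias vector in (5), computed from the sphered data. We allow any fixed inner-product norm on symmetric tensors, which includes the sum over distinct multi-indices used by those authors. In the original coordinates the last pilot is $\hat G_4=\hat g_4^2S$. We call this the *scalar* selector; its final bandwidth (2) is still unconstrained.

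### 3.2 Stability of unconstrained pilots

The sample size can be scaled out of (5). Let $r\ge4$ be even, let $M$ be a linear functional on forms of degree $r+2$, and put

$$B_G(p)=\gamma_G(p)-M(q_Gp).$$

A *$W$-pilot* of $M$ is a minimizer of $\|B_G(\omega^{\otimes r})\|_W$ over $\mathcal F$. The minimizers of (5) are $\varepsilon_r^2$ times the $W$-pilots of $\frac12\hat\mu_{\hat G_{r+2}}$. The ideal pilot $G_{\mathrm{AMSE},r}$ corresponds in the same way to $M(p)=\frac12\int p|\varphi|^2$. Multiplying $M$ by a positive constant only multiplies its pilots by a constant.

We say that $M$ is *$C$-regular* if $C^{-1}\|p\|\le M(p)\le C\|p\|$ for every nonnegative form $p$ in its domain. Then $|M(p)|\le C\|p\|$ for every $p$. The functional of any fixed Schwartz density is $C$-regular for some $C$.

**Theorem 1**

(a) *If $M$ is $C$-regular, then $W$-pilots exist for every $W\in\mathcal F$. If, in addition, the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $W$ satisfy $\lambda_2\le C\lambda_d$, then every $W$-pilot satisfies $C_1^{-1}I_d\preceq G\preceq C_1I_d$, where $C_1$ depends only on $C$, $d$ and $r$. For $d=2$ this covers all $W$.*

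(b) *Let $d\ge3$ and $r=4$. There is a Schwartz density $f_*$ such that $M_*(p)=\int p|\varphi_*|^2\big/\int|\varphi_*|^2$, where $\varphi_*$ is its characteristic function, has the following property. If $U\to\infty$, $\|M-M_*\|=O(U^{-2})$ and $W=\operatorname{diag}(U^{-2},1,\dots,1)$, then every $W$-pilot of $M$ satisfies*

$$G\asymp\operatorname{diag}\big(U^{2(d+3)/(d+6)},\,U^{-6/(d+6)}I_{d-1}\big).$$

So, for a fixed bivariate Schwartz density, all linear changes of coordinates together move the ideal pilot by at most a bounded factor. In higher dimensions, changing the unit of a single variable can make it degenerate.

The proof of (a) rests on a partial version of the bias cancellation of Jones and Sheather (1991). Although the whole bias vector cannot be annihilated in general, the $d(d+1)/2$ components attached to $\omega_1^{r-2}\omega\omega^T$ always can.

## 4 Resolution limits

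### 4.1 An equivariant multistage selector

Theorem 1(b) suggests measuring the bias in a metric that is updated together with the pilot. Define

$$V(G)=\tfrac12\,\hat\mu_G(1)\,\hat\mu_G(\omega\omega^T)^{-1}.$$

This matrix involves only $\hat\psi_0(G)$ and $\hat\psi_2(G)$. Its population version is the covariance matrix when $f$ is normal, but for a separated mixture it describes the individual clusters. Essentially the same matrix was used for projection pursuit by Hui and Lindsay (2010).

For integers $k\ge0$ and $\ell\ge1$, the *updated* selector is computed as follows.

1. Set $V_0=S$ and $V_{i+1}=V(n^{-2/(d+4)}V_i)$ for $0\le i<k$.
2. Compute $\hat G_{2\ell+2}$ from (4), with $V_k$ in place of $S$.
3. For $r=2\ell,\dots,4$, obtain $\hat G_r$ by minimizing (5) with $W=V(\hat G_{r+2})$.
4. Compute $\hat H$ from (2).

Every step is affine equivariant.

### 4.2 Unconstrained pilots

Put

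$$\kappa_\ell=\sum_{j=1}^{\ell}\frac1{d+2j+4}.$$

**Theorem 2** *Assume model (3). The $\ell$-stage selector (4)–(5) has resolution limit $n^\kappa$ with $\kappa=\kappa_\ell$ in each of these cases:*

(i) *$d=2$, with arbitrary, possibly data-dependent, matrices $W$;*

(ii) *the sphered selector, when $m=1$ or $m=d$;*

(iii) *the raw selector, when $m\ge d-1$.*

*For all $d$ and $m$, the updated selector has resolution limit $n^\kappa$ with $\kappa=\kappa_\ell+k/(d+4)$. In all these cases,*

$$\Lambda_n\asymp\min\big\{(1+\Delta n^{-\kappa})^4,\ n^{4/(d+4)}\big\}.$$

The normal reference overstates the width of the clusters by a factor $\Delta$ in the directions of separation. Stage $r$ multiplies this excess by $\varepsilon_r$ and leaves the other directions undisturbed, so the exponents add. Each pass through step 1 of the updated selector contributes a further $1/(d+4)$.

The next result shows that the sphering in (ii) cannot be omitted when $d\ge3$.

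**Theorem 3** *Under model (3), the raw two-stage selector is optimal whenever $\Delta=O(n^{1/(d+8)})$. Suppose now that $d\ge3$, $m=1$, every $f_j$ equals $f_*$, and $\Delta=o(n^{2/(d+8)})$. Put*

$$\kappa'=\frac1{d+8}+\frac1{2d+9}.$$

*Then the raw two-stage selector is optimal if and only if $\Delta=o(n^{\kappa'})$, and $\Lambda_n\to\infty$ in probability if $\Delta n^{-\kappa'}\to\infty$.*

Since $\kappa'<2/(d+8)<\kappa_2$, the sphered two-stage selector is optimal throughout this range.

### 4.3 Scalar pilots

A pilot $g^2S$ smooths at scale $g\Delta$ in the directions of separation and at scale $g$ in the others. The first scale must be small, while the second must be large enough to control the diagonal terms of $\hat\psi_4$. These demands eventually conflict.

**Theorem 4** *Assume model (3) with $m<d$, and let $\rho=\Delta^{d+4-m}/n$. Consider (2) with $\hat G_4=\hat g^2S$, where $\hat g>0$ may depend on the data and on $f$.*

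(a) *If $\rho\to0$, some nonrandom choice of $\hat g$ is optimal.*

(b) *If $\rho\not\to0$, no choice is optimal.*

(c) *If $\rho\to\infty$, then $\Lambda_n\to\infty$ in probability for every choice.*

For $m=1$ the threshold is $n^{1/(d+3)}$. We have $\kappa_2>1/(d+3)$ in every dimension, because this inequality reduces to $d^2+6d>6$.

The scalar selector stops well short of the oracle. It tunes $g$ to the largest component of $\psi_4$, and the resulting diagonal terms swamp the smaller components.

**Theorem 5** *Assume model (3) with $m=1$. For every fixed $\ell\ge2$, the $\ell$-stage scalar selector has resolution limit $n^{1/(3d+11)}$. Moreover, $\Lambda_n\to\infty$ in probability if $\Delta^{3d+11}/n\to\infty$.*

For $\ell=1$ the scalar and unconstrained selectors both use a normal reference pilot, and the limit is $n^{1/(d+6)}$ by Theorem 2.

## 5 Concluding remarks

Resolution limits distinguish two selectors that have the same known rate for a fixed density. In the bivariate two-cluster setting, the two-stage selectors of Duong and Hazelton (2003) and Chacón and Duong (2010) have limits $n^{1/17}$ and $n^{9/40}$, respectively. This ordering agrees with the simulations in the latter paper, although our statements are asymptotic and do not identify finite-sample constants. For $d\ge3$, the results support sphering even when the pilot is unconstrained, or else using the updated selector.

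Some cases remain open. For $\ell\ge2$, we have not determined the limit of the raw selector for general clusters, including normal ones, when $m\le d-2$, nor that of the sphered selector when $1<m<d$. Theorem 4 concerns a single scalar pilot, so it does not cover the element-wise pilots of Wand and Jones (1994).

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm.

### Proof of Theorem 1

**Lemma 1** *Let $M$ be $C$-regular, let $e$ be a unit vector, and put $N(G)=B_G\big((e^T\omega)^{r-2}\omega\omega^T\big)$. There is $C_2=C_2(C,d,r)$ such that, for all $G\in\mathcal F$,*

$$\|G\|\le C_2(1+\|N(G)\|),\qquad\lambda_{\min}(G)\ge C_2^{-1}(1+\|N(G)\|)^{-(d+r)/2}.$$

*Moreover, $N(G_*)=0$ for some $G_*\in\mathcal F$.*

*Proof* Let $Z(G)=\gamma_G((e^T\omega)^{r-2})=c|G|^{-1/2}(e^TG^{-1}e)^{(r-2)/2}$. Then

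$$c\|G\|^{-(d+r-2)/2}\le Z\le c\,\lambda_{\min}(G)^{-(d+r-2)/2}.\tag{6}$$

Differentiating $Z$ gives

$$\gamma_G\big((e^T\omega)^{r-2}\omega\omega^T\big)=Z\Big\{G^{-1}+(r-2)\frac{G^{-1}ee^TG^{-1}}{e^TG^{-1}e}\Big\}.$$

By regularity and compactness, $M((e^T\omega)^{r-2}q_G^2)\ge c\|G\|^2$. We use the displayed identity twice, first taking its trace against $G$ and then its norm. This yields

$$(d+r-2)Z\ge c\|G\|^2-d\|N\|\|G\|,\qquad Z/\lambda_{\min}(G)\le C\|G\|+\|N\|.\tag{7}$$

Suppose that $\|G\|>C_2(1+\|N\|)$ with $C_2$ large. Then (7) gives $Z\ge c\|G\|^2$ and $\lambda_{\min}(G)\ge c\|G\|$, which contradicts the upper bound in (6). This proves the first inequality. The second follows from it, the lower bound in (6) and the second part of (7).

Finally, $2Z(G)+\frac12M((e^T\omega)^{r-2}q_G^2)$ tends to infinity when $\|G\|\to\infty$, and also when $|G|\to0$ with $G$ bounded. It therefore has a minimizer in $\mathcal F$, and its gradient is $-N(G)$. □

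*Proof of part (a).* By Lemma 1, the sublevel sets of $\|B_G(\omega^{\otimes r})\|_W$ are compact in $\mathcal F$, so pilots exist. Regularity is invariant under rotations. We may therefore take $W=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1=1$, and then

$$\|B_G(\omega^{\otimes r})\|_W^2=\sum_{|\alpha|=r}\binom r\alpha\lambda^\alpha B_G(\omega^\alpha)^2.\tag{8}$$

Apply Lemma 1 with $e=e_1$. At $G_*$ the terms with $\alpha_1\ge r-2$ vanish. In the other terms, $\lambda^\alpha\le\lambda_2^3$ and $B_{G_*}(\omega^\alpha)$ is bounded, because $G_*$ lies in a fixed compact subset of $\mathcal F$. The minimum of (8) is thus $O(\lambda_2^3)$.

The terms with $\alpha_1\ge r-2$ have $\lambda^\alpha\ge\lambda_d^2$. Hence any $W$-pilot satisfies $\|N(G)\|^2\lesssim\lambda_2^3/\lambda_d^2\le C^2$, and Lemma 1 completes the proof. □

*Proof of part (b).* We first construct a univariate density $h\in C_c^\infty$ whose characteristic function $\varphi_h$ has the following property: the probability density proportional to $|\varphi_h|^2$ has even moments

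$$m_2=1,\qquad m_4=3,\qquad m_6>51.$$

Write $R(h)=\int h^2$. Then $m_{2j}=R(h^{(j)})/R(h)$.

For the triweight density $\frac{35}{32}(1-x^2)_+^3$, the ratio $R(h)R(h'')/R(h')^2$ equals $110/39<3$. Mollifying gives a density $h_0\in C_c^\infty$ for which this ratio is still below 3. Consider $h=h_0(x)\{1+a\nu^{-2}\cos(\nu x)\}$. As $\nu\to\infty$, uniformly for bounded $a$,

$$R(h)\to R(h_0),\qquad R(h')\to R(h_0'),\qquad R(h'')\to R(h_0'')+\tfrac12a^2R(h_0),$$

while $R(h''')=\frac12a^2\nu^2R(h_0)+O(\nu)$. For large $\nu$, continuity gives an $a$ in a fixed compact subinterval of $(0,\infty)$ with $m_4/m_2^2=3$, and then $m_6/m_2^3>51$. Normalizing and rescaling $h$ finishes the construction.

Let $f_*(x)=\phi_{1/2}(x_1)\prod_{i\ge2}h(x_i)$. Under $M_*$ the coordinates of $\omega$ are independent and symmetric, $\omega_1$ is standard normal, and the others have moments $m_2,m_4,m_6$. For large $U$, the functional $M$ is regular with a fixed constant. Put

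$$t=U^{2(d+3)/(d+6)},\qquad s=tU^{-2},\qquad\text{so that}\quad t^{3/2}s^{(d+3)/2}=1.$$

Whenever $\|G\|\lesssim t$, replacing $M$ by $M_*$ changes each $B_G(\omega^\alpha)$ by $O(s)$.

*An upper bound for the minimum.* Try $G=\operatorname{diag}(t,asI_{d-1})$ with $a^{(d+3)/2}=(2\pi)^{d/2}$. There are three kinds of monomial.

- If $\alpha_1=0$, then $\gamma_G(\omega^\alpha)$ is $t$ times the corresponding standard normal moment. So is $M_*(q_G\omega^\alpha)$, up to $O(s)$, because $m_2=1$ and $m_4=3$.
- If $\alpha_1=1$, both quantities vanish by symmetry.
- If $\alpha_1\ge2$, both are $O(t)$, and their weight in (8) is at most $U^{-4}$.

The minimum of (8) is therefore $O(s^2)$.

*The shape of a minimizer.* It follows that every $W$-pilot $G$ satisfies $|B_G(\omega^\alpha)|\lesssim sU^{\alpha_1}$. Lemma 1 with $e=e_2$ now gives $\|G\|\lesssim sU^2=t$.

Fix distinct $i,j\ge2$, and put $\tau=\operatorname{tr}G$ and $\sigma=G_{ii}+G_{jj}\le\tau$. Computing with the moments of $M_*$, we obtain

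$$\gamma_G(\omega_i^4)=3\tau+(m_6-3)G_{ii}+O(s),\qquad\gamma_G(\omega_i^2\omega_j^2)=\tau+2\sigma+O(s),$$

and similarly for $\omega_j^4$. Gaussian fourth moments obey

$$\gamma_G(\omega_i^4)\,\gamma_G(\omega_j^4)\le9\,\gamma_G(\omega_i^2\omega_j^2)^2.$$

Suppose that the three $O(s)$ errors are all at most $\sigma/3$ in absolute value. With $y=3\tau-\sigma\ge2\sigma$, we would get

$$y^2+(m_6-3)y\sigma\le(y+8\sigma)^2\le y^2+48y\sigma,$$

which contradicts $m_6>51$. Hence $\sigma\lesssim s$. Since $G\preceq d\operatorname{diag}(G_{11},\dots,G_{dd})$, we conclude that $G\preceq C\operatorname{diag}(t,sI_{d-1})$.

Finally, $(G^{-1})_{22}\ge1/G_{22}\gtrsim1/s$, so

$$|G|^{-1/2}s^{-2}\lesssim\gamma_G(\omega_2^4)\lesssim t.$$

Thus $|G|^{1/2}\gtrsim(ts^2)^{-1}=t^{1/2}s^{(d-1)/2}$. The upper bound on $G$ and this lower bound on its determinant give $G\asymp\operatorname{diag}(t,sI_{d-1})$. □

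### Proof of Theorem 2

Let $\varphi_j$ be the characteristic function of $f_j$. Then $|\varphi|\le\sum_jw_j|\varphi_j|$, and

$$|\varphi(\omega)|^2=\sum_{j,j'}w_jw_{j'}\varphi_j(\omega)\overline{\varphi_{j'}(\omega)}\,e^{i\Delta(z_j-z_{j'})^T\omega}.\tag{9}$$

By the Riemann–Lebesgue lemma, for every fixed measurable $\chi$ of polynomial growth,

$$\int\chi|\varphi|^2\to\mu(\chi):=\sum_jw_j^2\int\chi|\varphi_j|^2.\tag{10}$$

We need three lemmas.

**Lemma 2** *For nonrandom $G\in\mathcal F$ and a form $p$ of even degree,*

$$\hat\mu_G(p)=(1-n^{-1})\mu_G(p)+n^{-1}\gamma_G(p)+E,$$

*where $\mathbb EE=0$ and*

$$(\mathbb EE^2)^{1/2}\le Cn^{-1/2}\int|p||\varphi|e^{-q_G/2}+Cn^{-1}\gamma_G(|p|)\min(1,G_{dd})^{1/4}.$$

*With the last factor replaced by 1, this holds for any density, and $C$ depends only on $d$ and the degree of $p$.*

*Proof* We have $\hat\mu_G(p)=n^{-2}\sum_{i,j}L(X_i-X_j)$, where $L(x)=\int p\,e^{-q_G/2}e^{i\omega^Tx}d\omega$. The diagonal terms contribute $n^{-1}\gamma_G(p)$. The rest is $1-n^{-1}$ times a U-statistic with mean $\mu_G(p)$ and variance at most

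$$\frac4n\|L*f\|_\infty^2+\frac2{n(n-1)}\mathbb EL(X_1-X_2)^2.$$

Clearly $\|L*f\|_\infty\le\int|p||\varphi|e^{-q_G/2}$. Substituting $\omega=G^{-1/2}y$ and using the equivalence of norms on forms of a given degree, we find

$$|L(x)|\le C\gamma_G(|p|)e^{-x^TG^{-1}x/4}\le C\gamma_G(|p|)e^{-x_d^2/(4G_{dd})}.$$

Under (3), the last coordinate of $X_1-X_2$ has a density bounded uniformly in $\Delta$. The result follows. □

**Lemma 3** *Let $r\ge2$ be even. Let $0<v\le u$ be nonrandom sequences with $v\to0$, $u=o(\Delta)$ and*

$$n^{-1}\min(u,1)^{-m}v^{-(d-m+r)}\to0.\tag{11}$$

*Suppose that $\hat G\asymp D(u,v)$. Put $U=\max(1,u)$, $T=D(U,1)^{1/2}$ and $\tilde\mu(p)=|T|\hat\mu_{\hat G}(p\circ T)$. Then, in each even degree up to $r$, the functional $\tilde\mu$ is regular with a constant that is bounded in probability. If $u\to0$, then $\hat\mu_{\hat G}(p)\to\mu(p)$ in probability for all forms $p$ of these degrees.*

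*Proof* Every form of even degree is a difference of nonnegative forms. By (1), it therefore suffices to treat $\hat G=aD(u,v)$ for each constant $a>0$.

In that case $\tilde\mu$ is the functional $\hat\mu$ of the sample $T^{-1}X_i$, evaluated at $\tilde G=aD(\min(u,1),v)$. For every $N$ we have, uniformly in $n$,

$$|\varphi(T^{-1}\omega)|\,e^{-q_{\tilde G}(\omega)/4}\le C_N(1+|\omega|)^{-N}.$$

If $U=1$, this follows from the decay of the $\varphi_j$. If $U>1$, the Gaussian factor supplies the decay in $\omega'$. Also, $n^{-1}\gamma_{\tilde G}(|p|)\to0$ by (11). Lemma 2 thus gives

$$\tilde\mu(p)=\int p\,e^{-q_{\tilde G}/2}|\varphi(T^{-1}\omega)|^2d\omega+o_P(1).$$

This is uniform in $\|p\|\le1$, by finite dimensionality. The upper bound required for regularity follows.

For the lower bound, let $p\ge0$. Take a nonzero smooth $\chi$ with $0\le\chi\le1$, supported in a ball about the origin on which all $|\varphi_j|^2\ge\frac12$. The last integral is at least $c\int\chi\,p\,|\varphi(T^{-1}\omega)|^2d\omega$, which we expand by (9). The terms with $j=j'$ contribute at least $c\|p\|$. One integration by parts shows that the others are $O(\|p\|U/\Delta)=o(\|p\|)$.

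If $u\to0$, then eventually $T=I_d$, and $\tilde G\to0$. The last claim follows by dominated convergence and (10). □

Let $K_0$ be the unique minimizer of the strictly convex function

$$A(K)=\pi^{d/2}|K|^{-1/2}+\tfrac14\mu(q_K^2),$$

and put $P_i(\omega)=q_{K_0}(\omega)\,\omega_i^2$.

**Lemma 4** *Let $\hat H$ be given by (2), with an arbitrary pilot $\hat G_4$.*

(a) *If $\hat H$ is optimal, then $\hat\mu_{\hat G_4}(P_i)\to\mu(P_i)$ in probability for each $i$.*

(b) *For every $b\ge1$ there is $C_b$ such that, for large $n$, the inequality $\Lambda_n\le b$ implies $C_b^{-1}\le\hat\mu_{\hat G_4}(P_i)\le C_b$ for each $i$.*

(c) *If $\hat G_4$ satisfies the hypotheses of Lemma 3 with $r=4$, then $\Lambda_n\asymp\min\{U^4,n^{4/(d+4)}\}$, and $\hat H$ is optimal if and only if $u\to0$.*

*Proof* By Parseval's identity, uniformly in $H$,

$$(2\pi)^d\,\mathrm{MISE}(H)=n^{-1}\pi^{d/2}|H|^{-1/2}+\int(1-e^{-q_H/2})^2|\varphi|^2+O(n^{-1}).$$

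The integral is at most $C\min(1,\|H\|)^2$. It is at least $c\min(1,\|H\|)^2\int_{|\omega|\le1}(e^T\omega)^4|\varphi|^2$, where $e$ is a leading unit eigenvector of $H$. By (10), this last integral is bounded below for large $n$, uniformly in $e$.

Also by (10), $(2\pi)^dn^{4/(d+4)}\mathrm{MISE}(n^{-2/(d+4)}K)\to A(K)$ uniformly on compact subsets of $\mathcal F$. Consequently, with nonrandom constants,

$$\Lambda_n\asymp|\hat K|^{-1/2}+\min\{\|\hat K\|^2,n^{4/(d+4)}\},\tag{12}$$

and $\hat H$ is optimal if and only if $\hat K\to K_0$ in probability.

The first-order condition for (2) is

$$\hat\mu_{\hat G_4}(q_{\hat K}\,\omega\omega^T)=\pi^{d/2}|\hat K|^{-1/2}\hat K^{-1},$$

and $K_0$ satisfies the same equation with $\mu$. If $\hat K\to K_0$, then $q_{\hat K}/q_{K_0}\to1$ uniformly, and (a) follows by positivity. If $\Lambda_n\le b$, then (12) confines $\hat K$ to a compact subset of $\mathcal F$, and (b) follows in the same way.

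For (c), note that $T^{-1}\hat KT^{-1}$ minimizes $\pi^{d/2}|K|^{-1/2}+\frac14\tilde\mu(q_K^2)$. By regularity, $\tilde\mu(q_K^2)\asymp\|K\|^2$. Comparison with $K=I_d$ shows that $\hat K\asymp D(U,1)$, and (12) gives the order of $\Lambda_n$.

If $u\to0$, the criterion in (2) converges to $A$ uniformly on compact sets, so $\hat K\to K_0$. Otherwise, pass to a subsequence along which $u\to\infty$ or $u\to u_0\in(0,\infty)$. In the first case, $\Lambda_n\to\infty$. In the second, there is $a>0$ such that $\hat G_4\succeq aD(u,v)$ with probability at least $\frac12$. On that event, (1), Lemma 2 and (10) give

$$\hat\mu_{\hat G_4}(P_1)\le\mu\big(P_1e^{-au_0^2\omega_1^2/2}\big)+o_P(1).$$

The constant on the right is smaller than $\mu(P_1)$, so (a) rules out optimality. □

We can now follow the pilots through the stages. Suppose that

$$\hat G_{r+2}\asymp\varepsilon_{r+2}^2D(U_0,1)\qquad\text{for a nonrandom }U_0\in[1,\Delta].$$

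Lemma 3 applies in degree $r+2$, with $u=\varepsilon_{r+2}U_0$ and $v=\varepsilon_{r+2}$, because the left side of (11) is at most $\varepsilon_{r+2}^2$. Let $U=\max(1,\varepsilon_{r+2}U_0)$, and let $T$ and $\tilde\mu$ be as in that lemma.

Substituting $G=\varepsilon_r^2T\tilde GT$ in (5) shows that $\hat G_r=\varepsilon_r^2T\tilde GT$, where $\tilde G$ is a $\tilde W$-pilot of $\frac12\tilde\mu$ and $\tilde W=T^{-1}WT^{-1}$. The condition $\lambda_2\lesssim\lambda_d$ holds for $\tilde W$ in every case of the theorem:

- In case (i) it is automatic.
- In case (ii), $\tilde W\asymp D(\Delta/U,1)$, with $\Delta/U\ge1$ and $m\in\{1,d\}$.
- In case (iii), $\tilde W=D(1/U,1)$, with $m\ge d-1$.
- For the updated selector, $\tilde W=\frac12\tilde\mu(1)\tilde\mu(\omega\omega^T)^{-1}\asymp I_d$, by regularity in degrees 0 and 2.

Theorem 1(a) therefore gives

$$\hat G_r\asymp\varepsilon_r^2D(U,1),\qquad U=\max(1,\varepsilon_{r+2}U_0).\tag{13}$$

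For the selector (4)–(5), the induction starts with $U_0=\Delta$. For the updated selector, Lemma 3 in degree 2 shows that $V_i\asymp D(U_0,1)$ implies $V_{i+1}\asymp D(\max(1,\varepsilon_2U_0),1)$. The induction then starts with $U_0=\max(1,\Delta n^{-k/(d+4)})$.

Since $\varepsilon_4\varepsilon_6\cdots\varepsilon_{2\ell+2}=n^{-\kappa_\ell}$, in both cases we arrive at

$$\hat G_4\asymp D(u,\varepsilon_4),\qquad u=\max(\varepsilon_4,\Delta n^{-\kappa}).$$

The hypotheses of Lemma 3 hold with $r=4$, and Lemma 4(c) completes the proof. □

### Proof of Theorem 3

If $\Delta=O(n^{1/(d+8)})$, the number $U$ in (13) is bounded when $r=4$. Then $\tilde W\asymp I_d$ for every $m$, so (13) holds and Lemma 4(c) gives optimality.

For the remaining claims we may pass to subsequences and assume that $\Delta n^{-1/(d+8)}\to\infty$. Put $\delta=n^{-2/(d+8)}$. The covariance matrix $\Sigma$ of $f$ is diagonal, and $\delta\sqrt n\to\infty$. Hence, with probability tending to one,

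$$(1-\delta)G\preceq\hat G_6\preceq(1+\delta)G,$$

where $G$ is (4) with $\Sigma$ in place of $S$.

Put $U^2=1+G_{11}\asymp\delta\Delta^2$ and $T=D(U,1)^{1/2}$. The first marginal of $f_*$ is $N(0,\frac12)$, so

$$e^{-q_G(T^{-1}\omega)/2}|\varphi(T^{-1}\omega)|^2=\Big|\sum_jw_je^{i\Delta z_{j1}\omega_1/U}\Big|^2\,|\varphi_*(\omega)|^2\,e^{-G_{22}|\omega''|^2/2}.$$

Integrate this against a form of degree 6. Each of the following errors is $O_P(\delta)$:

- the cross terms in the first factor, by two integrations by parts, since $U/\Delta\asymp\delta^{1/2}$;
- the effect of dropping the last factor, since $G_{22}\asymp\delta$;
- the effect of replacing $G$ by $(1\pm\delta)G$;
- the diagonal and stochastic terms of Lemma 2 for the sample $T^{-1}X_i$, which are $O_P(n^{-1/2}+n^{-1}\delta^{-(d+5)/2})=O_P(n^{-1/2}+\delta^{3/2})$.

By (1), the functional $\tilde\mu(p)=|T|\hat\mu_{\hat G_6}(p\circ T)$ therefore equals $cM_*+O_P(\delta)$ for a fixed $c>0$.

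The assumption $\Delta=o(n^{2/(d+8)})$ means that $\delta=o(U^{-2})$. Also, the weight $I_d$ becomes $\tilde W=\operatorname{diag}(U^{-2},1,\dots,1)$. Theorem 1(b) now gives $\hat G_4\asymp D(u,v)$ with

$$u=(U^{2d+9}/n)^{1/(d+6)},\qquad v=(nU^3)^{-1/(d+6)}.$$

Since $U=o(n^{1/(d+8)})$, we have $u/U=(U^{d+3}/n)^{1/(d+6)}\to0$, and so $u=o(\Delta)$. The left side of (11), for $r=4$, equals

$$\max\big\{(U^{d+3}/n)^{3/(d+6)},\ (U^d/n^2)^{1/(d+6)}\big\},$$

which tends to zero. Lemma 4(c) applies, and $u\asymp(\Delta n^{-\kappa'})^{(2d+9)/(d+6)}$. □

### Proof of Theorem 4

Write $D=D(\Delta,1)$ and $\theta(g)=n^{-1}g^{-d-4}\Delta^{-m}$.

For (a), take $g=\rho^{1/(2d+8)}/\Delta$. Then $g^2S\asymp D(g\Delta,g)$ and $g\Delta\to0$. The left side of (11) is eventually $\theta(g)=\rho^{1/2}\to0$, so Lemma 4(c) gives optimality.

For the other parts, let $G=ag^2D$, with $a$ constant and $g\to0$ nonrandom. Since $m<d$, we have $G_{dd}\to0$ and

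$$n^{-1}\gamma_G(P_d)\asymp\theta(g),\qquad n^{-1}\gamma_G(P_1)\asymp\theta(g)\Delta^{-2}.$$

Lemma 2 then yields

$$\hat\mu_G(P_i)=\mu_G(P_i)+n^{-1}\gamma_G(P_i)\{1+o_P(1)\}+o_P(1).\tag{14}$$

Fix a constant $L$ and choose $g$ with $\theta(g)=L$. Then $g\to0$ and $g\Delta=(\rho/L)^{1/(d+4)}$. Recall that $C^{-1}D\preceq S\preceq CD$ with probability tending to one. By (1) and (14), with $c$ independent of $L$,

$$\hat\mu_{\hat G_4}(P_d)\ge cL-o_P(1)\qquad\text{on }\{\hat g\le g\},$$

$$\hat\mu_{\hat G_4}(P_1)\le\int P_1\exp\{-c(\rho/L)^{2/(d+4)}\omega_1^2\}\,|\varphi|^2+o_P(1)\qquad\text{on }\{\hat g>g\}.$$

If $\rho$ is bounded away from zero along a subsequence, take $cL>2\mu(P_d)$. By (10), the integral in the second bound has upper limit smaller than $\mu(P_1)$ along that subsequence. Both alternatives violate Lemma 4(a), which proves (b).

If $\rho\to\infty$, the integral tends to zero. Given $b$, take $cL>2C_b$. Lemma 4(b) then gives $\mathbb P(\Lambda_n\le b)\to0$, which proves (c). □

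### Proof of Theorem 5

We keep the notation of the previous proof, with $m=1$, and put

$$b_r=|S|^{1/2}\hat\mu_{\hat g_r^2S}(q_S^{r/2}).$$

For the sphered data, the bias vector at stage $r$ has the form $n^{-1}g^{-d-r}t_1-g^2t_2$. Here $t_1\ne0$ is fixed, and $\|t_2\|\asymp b_{r+2}$ by positivity.

Let $\eta\in[-1,1]$ be the cosine of the angle between $t_1$ and $t_2$. At the minimizing $g$, the ratio $y=ng^{d+r+2}\|t_2\|/\|t_1\|$ is the positive root of

$$2y^2+\eta(d+r-2)y-(d+r)=0.$$

This root lies in $[1,(d+r)/2]$. Therefore

$$\hat g_r\asymp(nb_{r+2})^{-1/(d+r+2)}.\tag{15}$$

*An upper bound for $\hat g_4$.* Suppose that $\hat g_r\lesssim\varepsilon_r$. Apply (1), and Lemma 3 with $u=\varepsilon_r\Delta$, $v=\varepsilon_r$ and the form $\omega_1^r$. We obtain

$$b_r\gtrsim\{\Delta/\max(1,\varepsilon_r\Delta)\}^{r+1}=\min(\Delta,\varepsilon_r^{-1})^{r+1}\ge1.$$

By (15) and induction, $\hat g_r\lesssim\varepsilon_r$ at every stage. The bound for $b_6$ then gives

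$$\hat g_4\lesssim\bar g:=\big\{n\min(\Delta,n^{1/(d+8)})^7\big\}^{-1/(d+6)}.$$

Direct calculation shows that

$$\theta(\bar g)=\begin{cases}(\Delta^{3d+11}/n)^{2/(d+6)},&\Delta\le n^{1/(d+8)},\\[2pt] n^{(5d+12)/\{(d+6)(d+8)\}}/\Delta,&\Delta>n^{1/(d+8)}.\end{cases}\tag{16}$$

In the first case we also have $\bar g\Delta=(\Delta^{d-1}/n)^{1/(d+6)}\to0$. By passing to subsequences, it suffices to consider three regimes.

*Above the threshold.* Let $\Delta^{3d+11}/n\to\infty$. If $\Delta^{d+3}/n\to\infty$, Theorem 4(c) applies. If $\Delta=O(n^{1/(d+3)})$, then (16) tends to infinity, because $(5d+12)(d+3)>(d+6)(d+8)$. By (1) and (14), $\hat\mu_{\hat G_4}(P_d)\to\infty$ in probability. Hence $\Lambda_n\to\infty$ by Lemma 4(b).

*At the threshold.* Let $\Delta^{3d+11}\asymp n$. Then $\theta(\bar g)\asymp1$ and $\bar g\Delta\to0$. For some constant $a$, we have $\hat G_4\preceq a\bar g^2D$ with probability at least $\frac12$. On that event, (1), (10) and (14) give

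$$\hat\mu_{\hat G_4}(P_d)\ge\mu(P_d)+c-o_P(1).$$

Lemma 4(a) rules out optimality.

*Below the threshold.* Let $\Delta^{3d+11}/n\to0$, and put $g_r=(n\Delta^{r+3})^{-1/(d+r+2)}$. We claim that $\hat g_r\gtrsim g_r$ at every stage. This is clear for $r=2\ell+2$.

Suppose that it holds for some $r\ge6$. By (1), the expectation in Lemma 2 and Markov's inequality,

$$b_r\lesssim\Delta^{r+1}+n^{-1}g_r^{-d-r}=\Delta^{r+1}\{1+(g_r\Delta)^2\}.$$

Since $g_r\Delta=(\Delta^{d-1}/n)^{1/(d+r+2)}\to0$, we get $b_r\lesssim\Delta^{r+1}$. Then (15) gives $\hat g_{r-2}\gtrsim g_{r-2}$, which proves the claim.

For large $n$ we have $g_4=\bar g$, so $\hat G_4\asymp D(\bar g\Delta,\bar g)$. Both $\bar g\Delta$ and $\theta(\bar g)$ tend to zero, and Lemma 4(c) shows that the selector is optimal. □
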